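# Exact Theory of Systematic Error in Free Energy Differences from Correlated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A free energy difference estimated from a finite simulation is biased. Existing theory describes the bias for independent data or for very long runs, whereas simulation data are correlated and runs are often too short. Here the bias is found exactly, for every run length and every stationary dynamics, even when the Boltzmann factor has infinite variance. It is an integral of equilibrium autocorrelation functions. Under detailed balance it follows that the bias is completely monotone in the run length, and up to limits every completely monotone curve occurs. Starting the same dynamics from the final state reverses the sign of the error, which gives a lower bound and an exact form of the universal law relating bias to fluctuations. These results lead to an optimal parameter-free extrapolation. Monotone decline is also proved for discrete-time reversible chains with nonnegative spectrum, where the convexity argument used for independent data is shown to fail.

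---

**Introduction.** Binding affinities, solvation energies and chemical potentials are routinely computed by averaging Boltzmann factors [1,2]. Measure energies in units of $k_BT$. Let $\pi$ be the equilibrium distribution of the initial system, and let $w(x)$ be the work of switching to the final system from configuration $x$. With $\pi(\cdot)$ denoting an average,

$$\Delta F=-\log \pi(e^{-w}). \tag{1}$$

A simulation produces a trajectory $X_t$ and, after a time $\tau$, reports

$$\mathcal F_\tau=-\log\Big[\frac1\tau\int_0^\tau e^{-w(X_t)}\,dt\Big]. \tag{2}$$

The systematic error is $\Delta F_\tau-\Delta F$, where $\Delta F_\tau=\mathbb E\,\mathcal F_\tau$.

For $n$ independent work values, Wood *et al.* estimated the leading term of this error [3]. Zuckerman and Woolf described its asymptotics for both finite and divergent moments, and found a universal law: with finite moments, the error is asymptotically half the variance of the estimate [4]. They closed by asking whether extrapolation to infinite data can be done without adjustable parameters. Later work treated broad work distributions [5,6] and the required sample size [7,8], again for independent data. The expected estimate is known to decrease with $n$ for exchangeable data, by an argument that applies to every convex function [9–12].

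Successive configurations of a simulation are not exchangeable. For them we know of Jensen's inequality, the subadditivity of $\tau\Delta F_\tau$, long-run expansions such as that of Ferrenberg, Landau and Binder [13], and comparison theorems that assume a stochastically monotone chain [14]. None of these says whether running a general Monte Carlo simulation a little longer reduces its systematic error.

This paper gives a theory valid at all run lengths. It contains

(i) an exact formula for the error under arbitrary stationary dynamics;

(ii) a characterization of the possible error curves under detailed balance, together with a companion lower bound on $\Delta F$;

(iii) an exact counterpart of the universal law;

(iv) an optimal parameter-free extrapolation; and

(v) the inequality $\Delta F_{n+1}\le\Delta F_n$ for discrete-time reversible chains with nonnegative spectrum.

The main idea is to run the dynamics on a clock that depends on the Boltzmann factor. This turns the nonlinear average (2) into a superposition of two-time correlation functions.

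**Formal Development of $\Delta F_\tau$.** Let $(X_t)_{t\ge0}$ be a jointly measurable stationary process with $X_t\sim\pi$. Deterministic molecular dynamics is allowed. Put

$$g=e^{\Delta F-w},\qquad h=g-1,$$

so that $\pi_1=g\pi$ is the equilibrium distribution of the final system. We assume only that $\Delta F$, $\pi(|w|)$ and $\pi_1(|w|)$ are finite. Alongside $\Delta F_\tau$ we consider

$$\Delta F^*_\tau=\mathbb E[\,g(X_0)\,\mathcal F_\tau\,].$$

For a Markov process, this is the mean of the same estimate (2), under the same dynamics, when the starting configuration is drawn from $\pi_1$.

For $0<\lambda<1$, the mixture $(1-\lambda)\pi+\lambda\pi_1$ has density $g_\lambda=1+\lambda h$ with respect to $\pi$. Its score

$$\xi_\lambda=\partial_\lambda\log g_\lambda=h/g_\lambda$$

is bounded however broad the work distribution is, since $-1/(1-\lambda)\le\xi_\lambda\le1/\lambda$. Define a clock $\theta_\lambda(t)$ by $\int_0^{\theta_\lambda(t)}g_\lambda(X_s)\,ds=t$, and set

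$$\Gamma_\lambda(t)=\mathbb E\big[\,g_\lambda(X_0)\;\xi_\lambda(X_0)\;\xi_\lambda(X_{\theta_\lambda(t)})\,\big]. \tag{3}$$

On this clock the mixture is the stationary distribution, so $\Gamma_\lambda$ is an equilibrium autocorrelation function. (This standard fact about time changes is not needed in the proofs.) Its initial value is the Fisher information $I_\lambda=\pi(h^2/g_\lambda)$, and

$$\int_0^1I_\lambda\,d\lambda=\pi(h\log g)=\pi(w)-\pi_1(w)<\infty. \tag{4}$$

**Theorem 1.** *For every stationary process and every $\tau>0$,*

$$\Delta F_\tau-\Delta F=\int_0^1\lambda\,\Gamma_\lambda\big((1-\lambda)\tau\big)\,d\lambda, \tag{5}$$

$$\Delta F-\Delta F^*_\tau=\int_0^1(1-\lambda)\,\Gamma_\lambda\big((1-\lambda)\tau\big)\,d\lambda. \tag{6}$$

*Both integrals converge absolutely.*

*Proof.* Write $h_s=h(X_s)$ and $\bar g_\tau=\tau^{-1}\int_0^\tau g(X_s)\,ds=e^{\Delta F-\mathcal F_\tau}$. For $0\le a\le b\le\tau$ put

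$$Z_{ab}=\tau+\int_a^bh_s\,ds,\qquad \ell(s)=\frac{\tau-s}{Z_{0s}}.$$

Since $h>-1$, we have $Z_{ab}>0$ and $0<\ell(s)<1$ for $0<s<\tau$. The function $\ell$ is absolutely continuous, with $\ell(0)=1$ and $\ell(\tau)=0$. Direct calculation gives

$$\ell'(s)=-\frac{g_{\ell(s)}(X_s)}{Z_{0s}}<0\ \text{ a.e.},\qquad \int_0^s g_{\ell(s)}(X_r)\,dr=(1-\ell(s))\,\tau .$$

Let $Y_\lambda=X_{\theta_\lambda((1-\lambda)\tau)}$. The second identity says that $Y_{\ell(s)}=X_s$. Hence on each path, for any nonnegative or integrable $\Phi$,

$$\int_0^1\Phi(\lambda,Y_\lambda)\,d\lambda=\int_0^\tau\Phi(\ell(s),X_s)\,\frac{g_{\ell(s)}(X_s)}{Z_{0s}}\,ds. \tag{7}$$

We first show that

$$\int_0^1\mathbb E\,|h_0\,\xi_\lambda(Y_\lambda)|\,d\lambda=\int_0^\tau\mathbb E\,\frac{|h_0h_s|}{Z_{0s}}\,ds\le\int_0^1I_\lambda\,d\lambda. \tag{8}$$

The equality is (7). For the inequality use, with $\ell=\ell(s)$,

$$2|h_0h_s|\le h_0^2\,\frac{g_\ell(X_s)}{g_\ell(X_0)}+h_s^2\,\frac{g_\ell(X_0)}{g_\ell(X_s)} .$$

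By (7), the first term contributes $\int_0^1I_\lambda\,d\lambda$. In the second term, at fixed $s$, stationarity lets us move the interval $[0,s]$ to $[\tau-s,\tau]$. It then becomes the first term for the reversed path $r\mapsto X_{\tau-r}$, to which (7) applies equally. This proves (8), which with (4) justifies every use of Fubini's theorem below.

Integrating first over $b$, we have on each path

$$\iint_{0<a<b<\tau}\frac{h_ah_b}{Z_{ab}^2}\,db\,da=\int_0^\tau h_a\Big(\frac1\tau-\frac1{Z_{a\tau}}\Big)da=\bar g_\tau-1-\log\bar g_\tau .$$

The right side has expectation $\Delta F_\tau-\Delta F$. By stationarity and (7), the left side has expectation

$$\int_0^\tau(\tau-s)\,\mathbb E\frac{h_0h_s}{Z_{0s}^2}\,ds=\int_0^\tau\mathbb E\Big[\ell(s)\frac{h_0h_s}{Z_{0s}}\Big]ds=\int_0^1\lambda\,\mathbb E[h_0\,\xi_\lambda(Y_\lambda)]\,d\lambda .$$

Since $g_\lambda\xi_\lambda=h$, this proves (5). Finally, (7) gives

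$$\int_0^1\xi_\lambda(Y_\lambda)\,d\lambda=\int_0^\tau\frac{h_s}{Z_{0s}}\,ds=\log\bar g_\tau .$$

Multiplying by $h_0$ and averaging yields $\Delta F_\tau-\Delta F^*_\tau=\int_0^1\Gamma_\lambda((1-\lambda)\tau)\,d\lambda$. Subtracting (5) gives (6). ∎

With $\tau$ set to zero, the right sides of (5) and (6) are the classical expressions for the two relative entropies in terms of Fisher information along a mixture [15]. Theorem 1 extends these static identities to dynamics.

**Reversible Case and a Two-Sided Bound.** Now let $X$ be a reversible Markov process, meaning that its transition semigroup $e^{-tB}$ is self-adjoint and strongly continuous on $L^2(\pi)$. Examples are Brownian dynamics, kinetic Monte Carlo, and any Metropolis chain run with exponential waiting times. Let $\mathcal E(\varphi)=\|B^{1/2}\varphi\|^2$ be the Dirichlet form, and let $\mathcal D$ be the set of bounded functions in its domain. The process is *ergodic* if $\mathcal E$ vanishes only on constants.

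**Theorem 2.** *For every reversible Markov process there are finite positive measures $\rho$ and $\rho^*$ on $[0,\infty)$ such that, for all $\tau>0$,*

$$\Delta F_\tau-\Delta F=\int e^{-x\tau}\rho(dx),\qquad \Delta F-\Delta F^*_\tau=\int e^{-x\tau}\rho^*(dx). \tag{9}$$

*If the process is ergodic, neither measure has an atom at $0$.*

*Conversely, given $\beta_i>0$ and $x_i>0$ for $1\le i\le k$, there is a sequence of irreducible reversible finite-state systems along which $\Delta F\to0$ and $\Delta F_\tau\to\sum_i\beta_ie^{-x_i\tau}$ for every $\tau>0$.*

Thus both errors are completely monotone: they are nonnegative, decreasing, log-convex, and so on. In particular, for $\tau<\tau'$,

$$\pi_1(w)\le\Delta F^*_\tau\le\Delta F^*_{\tau'}\le\Delta F\le\Delta F_{\tau'}\le\Delta F_\tau\le\pi(w).$$

The simulation continuously tightens both Gibbs–Bogoliubov bounds.

*Proof.* Fix $\lambda$ and write $V=g_\lambda$ and $\xi=\xi_\lambda$. The set $\mathcal D$ is dense in $L^2(V\pi)$, because $e^{-tB}\varphi\to\varphi$ boundedly in probability for bounded $\varphi$. Since $V\ge1-\lambda$, the form $\mathcal E$ on $\mathcal D$ is closable in $L^2(V\pi)$, and its closure is a restriction of $\mathcal E$. Let $B_\lambda\ge0$ be the associated self-adjoint operator. This is the usual construction of a time-changed generator [16]. We verify directly the one property that we need.

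For $s>0$ define

$$\psi(x)=\mathbb E\Big[\int_0^\infty (V\xi)(X_r)\,e^{-s\int_0^rV(X_u)\,du}\,dr\ \Big|\ X_0=x\Big],$$

and define $\psi_j$ in the same way with $V_j=\min(V,j)$ in place of $V$. All these functions are bounded by $\|\xi\|_\infty/s$. Moreover $\psi_j\to\psi$ almost everywhere, by Scheffé's lemma applied on each path to the probability densities $r\mapsto sV_j(X_r)e^{-s\int_0^rV_j}$.

The Feynman–Kac formula for bounded potentials states that $\psi_j=(B+sV_j)^{-1}(V_j\xi)$. Therefore

$$\mathcal E(\psi_j,\varphi)+s\,\pi(V_j\psi_j\varphi)=\pi(V_j\xi\varphi)\qquad(\varphi\in\mathcal D).$$

Taking $\varphi=\psi_j$ shows that $\mathcal E(\psi_j)\le\|\xi\|_\infty^2/s$. Hence $\psi\in\mathcal D$ and $\psi_j\to\psi$ weakly in the form domain. The equation passes to the limit, and it then says that $\psi=(B_\lambda+s)^{-1}\xi$.

The substitution $t=\int_0^rV(X_u)\,du$ in the definition of $\psi$ now gives

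$$\int_0^\infty e^{-st}\,\Gamma_\lambda(t)\,dt=\pi(V\xi\psi)=\int\frac{m_\lambda(dx)}{x+s}, \tag{10}$$

where $m_\lambda$ is the spectral measure of $B_\lambda$ at $\xi$. It has total mass $I_\lambda$. By uniqueness of Laplace transforms, $\Gamma_\lambda(t)=\int e^{-xt}m_\lambda(dx)$ for almost every $t$.

Insert this in (5) and (6). We obtain (9) for almost every $\tau$, where $\rho$ and $\rho^*$ are the images of $\lambda\,m_\lambda(dx)\,d\lambda$ and $(1-\lambda)\,m_\lambda(dx)\,d\lambda$ under $(\lambda,x)\mapsto(1-\lambda)x$. These measures are finite by (4). The left sides of (9) are continuous in $\tau$ by dominated convergence, because $\log\int_0^\tau g(X_t)\,dt$ is continuous, monotone in $\tau$, and integrable under both starting laws. So (9) holds for every $\tau$. In the ergodic case the kernel of $B_\lambda$ consists of constants, and $\pi(V\xi)=\pi(h)=0$, so $m_\lambda\{0\}=0$.

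For the converse, take states $0,1,\dots,k$ with $w(0)=0$, and for $i\ge1$ let $w(i)=1/\epsilon$ and $\pi(i)=\epsilon\beta_i$. Allow jumps $i\to0$ at rate $x_i$ and $0\to i$ at rate $x_i\pi(i)/\pi(0)$. Then $\Delta F\to0$ as $\epsilon\to0$.

Paths that remain in state $i\ge1$ throughout $[0,\tau]$ contribute exactly $\beta_ie^{-x_i\tau}$ to $\Delta F_\tau$. Every other path first occupies state $0$ at some time $S<\tau$, and stays there for an exponential time $H$ of rate $O(\epsilon)$. On such a path

$$0\le\mathcal F_\tau\le\log\frac{\tau}{\tau-S}+\log_+\frac{\tau}{H}.$$

The second term has mean $O(\epsilon)$. So does the first, since $S=0$ except on an event of probability $O(\epsilon)$, on which $S$ has a bounded conditional density. ∎

Reversibility cannot simply be dropped. For uniform rotation of period $1$ on a circle, with $g=1+\frac12\cos2\pi x$, the error vanishes at integer $\tau$ and is positive in between.

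Complete monotonicity is familiar for ordinary autocovariances of reversible dynamics [17]. The nearest nonlinear statement we know is Stahl's theorem on traces of matrix exponentials [18], which is not used here. For independent data, a lower bound obtained by including one sample from the final state is known [19]. Its proof depends on exchangeability.

**Fluctuations and an Exact Universal Law.** If $\Gamma_\lambda$ in (5) is replaced by the ordinary autocovariance of $g$, the right side becomes exactly $\frac12\operatorname{Var}\bar g_\tau$. This linearization is the origin of the asymptotic law of [4]. An exact law is obtained from the other curve. Define

$$D=\sup_{\varphi\in\mathcal D}\{2\pi(h\varphi)-\mathcal E(\varphi)\}\in[0,\infty].$$

When $g\in L^2(\pi)$, the spectral theorem gives $D=\frac12\lim_{\tau\to\infty}\tau\operatorname{Var}\bar g_\tau$, half the usual asymptotic variance [20].

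**Theorem 3.** *For every reversible Markov process,*

$$\int_0^\infty(\Delta F-\Delta F^*_\tau)\,d\tau=D. \tag{11}$$

*Consequently $0\le\Delta F-\Delta F^*_\tau\le D/\tau$ for all $\tau$, and this error is $o(1/\tau)$ whenever $D<\infty$. It is $O(\tau^{-2})$ if $w$ is bounded and $B$ has a spectral gap. By contrast, $\int_0^\infty(\Delta F_\tau-\Delta F)\,d\tau=\infty$ unless $w$ is constant.*

*Proof.* Completing the square in the equation for $\psi$ turns (10) into

$$\int_0^\infty e^{-st}\,\Gamma_\lambda(t)\,dt=\sup_{\varphi\in\mathcal D}\{2\pi(h\varphi)-\mathcal E(\varphi)-s\,\pi(g_\lambda\varphi^2)\}. \tag{12}$$

Letting $s\downarrow0$ gives $\int_0^\infty\Gamma_\lambda(t)\,dt=D$ for every $\lambda$. Integrating (6) over $\tau$ therefore gives (11). Integrating (5) gives $D\int_0^1\lambda(1-\lambda)^{-1}d\lambda$, which is infinite because $D>0$ when $h\ne0$. The bounds $D/\tau$ and $o(1/\tau)$ follow from (11) and monotonicity.

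Suppose that $w$ is bounded and $\mathcal E\ge\gamma\operatorname{Var}_\pi$. Then $B_\lambda$ has gap at least $\gamma'=\gamma/\sup g$, and $I_\lambda\le C$ uniformly in $\lambda$. Thus $\Gamma_\lambda(t)\le Ce^{-\gamma't}$ for almost every $t$, and (6) is at most $C/(\gamma'\tau)^2$. ∎

Starting from the final state therefore removes the $1/\tau$ term of the systematic error, and leaves a remainder of known sign. Equation (12) also compares different dynamics: enlarging $\mathcal E$ at fixed $\pi$ reduces both errors, once they are averaged over an exponentially distributed run length.

**Parameter-Free Extrapolation.** Suppose that the values $\phi_j=\Delta F_{\tau_0+j\delta}$ and $\phi^*_j=\Delta F^*_{\tau_0+j\delta}$ are given for $0\le j\le2m$, where $\tau_0,\delta>0$. Define

$$U_m=\inf_c\sum_{j,k=0}^mc_jc_k\,\phi_{j+k},\qquad L_m=\sup_c\sum_{j,k=0}^mc_jc_k\,\phi^*_{j+k}, \tag{13}$$

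where $c$ ranges over real vectors with $\sum_jc_j=1$. These are the classical Shanks transforms of the two sequences [21]. The first case is Aitken's formula,

$$U_1=\phi_0-\frac{(\phi_0-\phi_1)^2}{\phi_0-2\phi_1+\phi_2}.$$

No exponent, time scale or model of the work distribution enters.

**Theorem 4.** *For every reversible Markov process the following hold.*

*(a) $\ \phi^*_{2m}\le L_m\le\Delta F\le U_m\le\phi_{2m}$.*

*(b) If the process is ergodic, then $L_m$ and $U_m$ tend to $\Delta F$ as $m\to\infty$, even when the window $[\tau_0,\tau_0+2m\delta]$ is held fixed.*

*(c) Let $\Psi$ be a continuous function on $\mathbb R^{2m+1}$ such that $\Psi(\phi_0,\dots,\phi_{2m})\ge\Delta F$ for all irreducible reversible finite-state systems. Then $\Psi(\phi_0,\dots,\phi_{2m})\ge U_m$.*

*Proof.* With $p(y)=\sum_jc_jy^j$, so that $p(1)=1$, Theorem 2 gives

$$\sum_{j,k}c_jc_k\,\phi_{j+k}=\Delta F+\int p(e^{-x\delta})^2\,e^{-x\tau_0}\,\rho(dx). \tag{14}$$

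This is at least $\Delta F$, and $p(y)=y^m$ gives $\phi_{2m}$. The argument for $L_m$ is the same, which proves (a).

For (b), take the polynomial of degree $m$ defined by

$$p(\cos^2\vartheta)=\frac{\sin(2m+1)\vartheta}{(2m+1)\sin\vartheta}.$$

Then (14) gives

$$U_m-\Delta F\le\int\min\Big\{1,\ \frac1{(2m+1)^2(1-e^{-x\delta})}\Big\}\,\rho(dx).$$

With $m\delta$ fixed, the integrand tends to zero for every $x>0$. Since $\rho\{0\}=0$, dominated convergence applies. The same reasoning applies to $\rho^*$.

For (c), define a linear functional on polynomials of degree at most $2m$ by $\mathcal L(y^j)=\phi_j-U_m$. If $q\ge0$ on $[0,1]$ and $q(1)=0$, then $\mathcal L(q)\ge0$ by (9). If $q=p^2$ with $p(1)\ne0$, then $\mathcal L(q)\ge0$ by (13). By the Markov–Lukács theorem [22], every polynomial of degree at most $2m$ that is nonnegative on $[0,1]$ is a sum of terms $p^2$ and $y(1-y)r^2$ of degree at most $2m$. So $\mathcal L$ is nonnegative on all such polynomials.

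By the separation theorem for convex cones, the vector $(\phi_j-U_m)_{j}$ is therefore a limit of vectors $(\sum_i\beta_iy_i^{\,j})_j$ with $\beta_i>0$ and $0<y_i<1$. Apply the converse part of Theorem 2, with the constant $U_m$ added to $w$. This produces finite-state systems whose data tend to $(\phi_j)$ and whose free energy differences tend to $U_m$. Continuity of $\Psi$ completes the proof. ∎

**Discrete-Time Case.** Let $X_1,X_2,\dots$ be a stationary reversible chain whose transition operator $P$ has nonnegative spectrum. This covers random-scan heat-bath sampling, any reversible chain recorded at every second step, and any reversible continuous-time process recorded at a fixed stride. It also covers gradual switches [2] launched from such a chain, after the random numbers used in each switch are adjoined to the state. Let $\Delta F_n$ be the expected estimate from $n$ consecutive, equally weighted values.

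**Theorem 5.** *For every measurable function $a$ that is bounded above, $\mathbb E\exp[\,n^{-1}\sum_{i=1}^na(X_i)\,]$ is nonincreasing in $n$. Consequently $\Delta F_{n+1}\le\Delta F_n$ for all $n$.*

*Proof.* By truncation we may take $a$ bounded. Put $Q_n(a)=\mathbb E\exp\sum_{i=1}^na(X_i)$ and $\alpha=1+1/n$. It suffices to prove

$$Q_{n+1}(a)\le Q_n(\alpha a), \tag{15}$$

and then to replace $a$ by $a/(n+1)$.

Identify functions with multiplication operators on $L^2(\pi)$. Let $G=e^{a/2}$, $C=GP^{1/2}$ and $M=CC^*=GPG$. Define $y_0=1$ and $y_{k+1}=P(e^ay_k)$. Thus $y_k$ is the conditional expectation of $\exp\sum a$ over the next $k$ steps. Jensen's inequality gives $y_k[a]^\alpha\le y_k[\alpha a]$, and reversibility gives

$$Q_{2k+1}(a)=\pi(G^2y_k^2),\qquad Q_{2k+2}(a)=\langle Gy_k,\,MGy_k\rangle .$$

A self-adjoint operator $S$ with nonnegative kernel satisfies $S\le Su/u$ for any positive function $u$ bounded away from $0$ and $\infty$. This follows from

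$$2\varphi(x)\varphi(x')\le\varphi(x)^2\frac{u(x')}{u(x)}+\varphi(x')^2\frac{u(x)}{u(x')}.$$

Since $M^k$ maps the function $G$ to $Gy_k$, we obtain $M^k\le y_k$. The Löwner–Heinz inequality [23] states that $0\le S\le T$ implies $S^t\le T^t$ for $0<t\le1$. As $M\ge0$ and $P\le1$, we conclude that

$$M\le y_k^{1/k}\quad(k\ge1),\qquad M\le G^2. \tag{16}$$

For a positive function $d$, the inequality $M\le d$ is equivalent to $\|d^{-1/2}C\|\le1$, that is, to

$$\pi\big((C\varphi)^2/d\big)\le\pi(\varphi^2)\quad\text{for all }\varphi. \tag{17}$$

Suppose first that $n=2k$. Let $r=e^ay_{k-1}$, so that $Pr=y_k$ and $Q_{2k}(a)=\langle r,Pr\rangle$. Apply (17) with $d=y_k^{1/k}$ and $\varphi=P^{1/2}r^\alpha$. By Jensen's inequality, $C\varphi=G\,Pr^\alpha\ge Gy_k^\alpha$. Since $2\alpha-1/k=2$,

$$Q_{2k+1}(a)=\pi(G^2y_k^2)\le\langle r^\alpha,Pr^\alpha\rangle\le Q_{2k}(\alpha a).$$

Suppose next that $n=2k+1$. Write both bounds (16) in the form (17), and combine them by Hölder's inequality with weights $2k/n$ and $1/n$. This gives $M\le(Gy_k)^{2/n}$; for $k=0$ it is just the second bound. Hence

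$$Q_{2k+2}(a)\le\pi\big((Gy_k)^{2\alpha}\big)\le Q_{2k+1}(\alpha a).$$

This proves (15).

Finally, let $\bar z_n=n^{-1}\sum_{i=1}^ne^{-w(X_i)}$. Frullani's integral gives

$$\Delta F_n-\Delta F_{n+1}=\int_0^\infty\big(\mathbb E\,e^{-u\bar z_n}-\mathbb E\,e^{-u\bar z_{n+1}}\big)\frac{du}u .$$

The integrand is nonnegative by the first assertion with $a=-ue^{-w}$. ∎

The comparison behind (16) is a weighted, fractional relative of the inequality between numbers of walks and powers of degrees in a graph [24].

Theorem 5 cannot be obtained from convexity alone, because its analogue for general convex functions is false. To see this, take states $0,\dots,4$ with unit vectors $e_0,\dots,e_4$. Let $K=\sum vv^{\mathsf T}$, summed over the five vectors

$$e_1+\epsilon^{-2}e_0,\qquad e_4+\epsilon^{-2}e_0,\qquad \epsilon e_1+e_2,\qquad e_2+e_3,\qquad e_3+e_4 .$$

Let $\kappa(x)$ be the row sums of $K$, and put $P(x,x')=K(x,x')/\kappa(x)$. This chain is reversible with nonnegative spectrum. Up to a common normalization, the probability of a path is the product of $K$ over its steps divided by the product of $\kappa$ over its interior states.

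Take $a=(-8,4,-2,-2,1)$, and let $\bar a_n$ be the average of $n$ consecutive values. A path of three states with $\bar a_3>0$ avoids state $0$, and it either equals $(1,2,1)$ or has middle state $1$ or $4$. Since $\kappa(1),\kappa(4)\ge\epsilon^{-2}$, every such path has weight $O(\epsilon^2)$. The path $(1,2,3,4)$, however, has $\bar a_4=1/4$ and weight $\epsilon/(12+4\epsilon)$. Thus $\mathbb E(\bar a_4)_+>\mathbb E(\bar a_3)_+$ for small $\epsilon$.

Complete monotonicity carries over to a fixed number of steps if the equal weights $1/n$ are replaced by weights drawn uniformly from the simplex, as in the Bayesian bootstrap [25]. Call the resulting expected estimates $\widetilde{\Delta F}_n$ and $\widetilde{\Delta F}{}^*_n$. Run the chain at the events of a Poisson process of unit rate, so that $B=1-P$. Given $n-1$ events in $[0,\tau]$, the fractions of time spent in the $n$ successive states are uniform on the simplex. Therefore

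$$\Delta F_\tau=e^{-\tau}\sum_{n\ge1}\frac{\tau^{n-1}}{(n-1)!}\,\widetilde{\Delta F}_n ,$$

and likewise for the starred quantities. Since $B\le1$ and $g_\lambda\ge1-\lambda$, we have $(1-\lambda)B_\lambda\le1$, so $\rho$ and $\rho^*$ are supported in $[0,1]$. Comparing powers of $\tau$ in (9) gives

$$\widetilde{\Delta F}_n-\Delta F=\int(1-x)^{n-1}\rho(dx),\qquad \Delta F-\widetilde{\Delta F}{}^*_n=\int(1-x)^{n-1}\rho^*(dx).$$

**Conclusions.** The systematic error of a free energy estimate is an integral of equilibrium autocorrelation functions, whatever the run length, the width of the work distribution, or the correlations in the data. Under detailed balance this determines which error curves are possible. It also supplies a two-sided bound, an exact bias–fluctuation law, and an optimal answer, at the level of expected values, to the extrapolation question raised in [4].

Two matters are not settled here. For equal weights in discrete time we have proved monotonicity, but not complete monotonicity. Also, Theorem 4 uses exact expectations. For fixed coefficients $c$, the corresponding combination of observed estimates still bounds $\Delta F$ in expectation, but large coefficients amplify noise, and no reduction in total sampling cost is claimed.
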